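# A Sharp Transaction Cost Threshold for Equilibrium Mortgage Rates under Optimal Refinancing

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study stationary equilibria of a market for $N$-period, fixed-rate, level-payment mortgages. Identical risk-neutral borrowers refinance optimally at a proportional cost $k$, lenders break even, and the short rate is driven by a finite Markov chain and stays in a given positive interval. An equilibrium is competitive if each quoted rate is the lowest that can break even. We give an explicit critical cost $k^*>0$ such that every chain has exactly one competitive equilibrium if and only if $k=0$ or $k\ge k^*$. For $k>k^*$, a natural iteration finds it in a number of rounds independent of the chain. For fixed contract parameters, a simulation-based version then finds an $\varepsilon$-equilibrium in time polynomial in the size of the market and $1/\varepsilon$. For every fixed $0<k<k^*$, there may be no competitive equilibrium or exponentially many, and deciding existence is NP-hard. In this range, finding any break-even equilibrium to a sufficiently small constant accuracy is PPAD-complete.**

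## I. Introduction

A borrower who may replace a mortgage by a new one faces a Markov decision process (MDP). Chinthalapati and Bhatnagar [1] apply a simulation-based actor-critic algorithm to such an MDP, taking the fixed mortgage rate to be the base rate plus a constant. In a market, however, this spread is the price of the borrower's option to refinance. The policy determines the rates, and the rates determine the policy. One would therefore like to know when the two are jointly well defined, and when they can be computed efficiently.

Pliska [2], on whose model [1] builds, formulated and analyzed the equilibrium problem for a representative borrower. Longstaff [3] studied optimal repeated refinancing with transaction costs numerically. For a prescribed prepayment intensity, Goncharov [4] proposed a construction of the rates by level sets. Cheng and Robertson [5], who point out an error in that argument, prove existence for a class of smooth intensities. They leave open both uniqueness and the convergence of the natural iteration. Berger et al. [6] allow optimizing borrowers with randomly arriving opportunities. Their existence and uniqueness theory concerns loans whose repayment rate does not depend on age, without upfront closing costs. To our knowledge, neither a characterization of well-posedness nor a complexity classification was known for a finite term together with a positive cost.

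We obtain both for the fixed-rate model of Section II. The critical cost $k^*$, given in (5), depends only on the term and the range of the short rate.

- If $k\ge k^*$, every market has a unique competitive equilibrium. If $k>k^*$, alternating between borrowers and lenders reaches it from any starting point in a bounded number of rounds (Theorem 1).
- If $0<k<k^*$, mortgage markets can encode arbitrary Boolean networks. Existence and uniqueness of competitive equilibrium both fail, and even approximate break-even pricing is PPAD-complete (Theorem 2).

The threshold arises because refinancing restarts the repayment schedule. We show that $k^*$ is the most that a restart at an unchanged rate can be worth. If the cost exceeds it, borrowers move only to lower rates, and the equilibrium is determined from the lowest rates upward. This order of construction is in the spirit of [4]. If the cost is smaller, the pricing problems of different states can depend on one another cyclically.

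Our reduction starts from the Pure-Circuit problem [7], and its amplifier is a threshold cascade of the kind described by Granovetter [8]. PPAD-hardness is known for other feedback problems, including financial clearing [9] and performative prediction [10], where a sharp transition also occurs.

Section II describes the model and Section III the algorithm. Section IV treats $k\ge k^*$ and Section V treats $k<k^*$. Section VI applies the threshold to the contract of [1], and Section VII concludes.

## II. A Prelude

### A. The Borrower's Decision Process

Fix a term $N\ge2$, rates $0<\ell<u$, a probability $\lambda\in(0,1]$ and a cost $k>0$. In computational statements these parameters are fixed and rational.

A *market* is a Markov chain $X_0,X_1,\ldots$ on a finite set $S$, with transition matrix $P$ and short rate $r:S\to[\ell,u]$. All parties value cash flows by their expectation, using the discount factors
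$$D_j=\prod_{i<j}(1+r(X_i))^{-1}.$$
After each payment, an opportunity to refinance arrives independently with probability $\lambda$. A borrower who takes it pays $k$ times the balance to a third party and replaces the balance by a new $N$-period loan.

Let $a_n(c)=\sum_{j=1}^n(1+c)^{-j}$. A unit balance at rate $c$ with $n$ payments left requires the payment $1/a_n(c)$. After $j$ payments the balance is
$$b^n_j(c)=a_{n-j}(c)/a_n(c),$$
with $b_j^n=0$ for $j\ge n$.

A *rule* is a randomized stopping time $\tau\in\{1,\ldots,N\}$ that stops before $N$ only at an opportunity. The value $N$ means that the loan is held to maturity. Every rule is a mixture of finitely many pure rules. The lender's profit from state $x$ is
$$
\begin{aligned}
L_n(x,c,\tau)&=E_x\Big[\sum_{j=1}^{\tau\wedge n}\frac{D_j}{a_n(c)}+D_\tau b^n_\tau(c)\Big]-1\\
&=E_x\sum_{0\le j<\tau}D_{j+1}b^n_j(c)\,(c-r(X_j)).
\end{aligned}\tag{1}
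$$
The second form follows path by path from $1/a_n=(1+c)b^n_j-b^n_{j+1}$ for $j<n$. Write $H_n(x,c)=L_n(x,c,N)$ for the profit on a loan held to maturity.

Let $1+W(y)$ be the total cost of borrowing one unit in state $y$, including later refinancings. The borrower's cost in excess of the balance, and its minimum, are
$$
C^W_n(x,c,\tau)=L_n(x,c,\tau)+E_x\big[D_\tau b^n_\tau(c)(k+W(X_\tau))\big],\qquad V^W_n=\min_\tau C^W_n. \tag{2}
$$
Dynamic programming gives $V_1^W=H_1$ and
$$
V^W_n(x,c)=\frac{c-r(x)+b^n_1(c)\sum_yP_{xy}\big[(1-\lambda)V^W_{n-1}(y,c)+\lambda\min\{V^W_{n-1}(y,c),\,k+W(y)\}\big]}{1+r(x)}. \tag{3}
$$
Given quoted rates $m(x)$, the Bellman equation of the borrower's infinite horizon MDP is $W(x)=V_N^W(x,m(x))$.

Telescoping (3) gives the *loss identity*: $C_N^W-V_N^W$ is the expected sum, over the decisions made by $\tau$, of $D_jb^N_j$ times the loss at time $j$. This loss is zero for a decision attaining the minimum in (3), and $|V^W_{N-j}(X_j,c)-k-W(X_j)|$ otherwise. For $j<N$ the weights $D_jb_j^N$ are bounded away from zero.

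Put $B=N(u-\ell)$ and $\mathcal W=[0,B]^S$. Throughout, $c\in[\ell,u]$ and $W\in\mathcal W$, so that $-B\le V_n^W\le H_n\le B$. For $0<j<n$,
$$\frac1{b^n_j(c)}=1+\frac{a_j(c)}{\sum_{i=0}^{n-j-1}(1+c)^i}.$$
Hence balances are nondecreasing in $c$, and $b^n_j<b^N_j$ whenever $n<N$ and $0<j<N$. By the first form of (1), the functions $L_n$, $C_n^W$ and $V_n^W$ increase in $c$. Their slopes lie between two positive constants that do not depend on the market, the rule or $W$. We call the upper constant $K$.

### B. Equilibrium

A pair $(c,\tau)$ is *$\varepsilon$-fair* at $x$, given $W$, if
$$C_N^W(x,c,\tau)\le V_N^W(x,c)+\varepsilon,\qquad |L_N(x,c,\tau)|\le\varepsilon. \tag{4}$$

**Definition:** A pair $(m,W)\in[\ell,u]^S\times\mathcal W$ is an *$\varepsilon$-equilibrium* if, at every $x$, some $(m(x),\tau_x)$ is $\varepsilon$-fair and $|W(x)-V_N^W(x,m(x))|\le\varepsilon$. For $\varepsilon=0$ it is an *equilibrium*. An equilibrium is *competitive* if $L_N(x,c,\tau)<0$ whenever $c<m(x)$ and $\tau$ is optimal at $(x,c)$.

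Algorithms are required to output the rules $\tau_x$ as well. Uniqueness refers to $(m,W)$.

The bounds on $m$ and $W$ exclude no equilibrium. Indeed, zero profit forces $m(x)\in[\ell,u]$ and $W(x)=E_x[D_\tau b^N_\tau(k+W(X_\tau))]$, whence $0\le W\le B$. If we allow $k=0$, this identity gives $W=0$. The unique equilibrium rate is then the root of $V_N^0(x,\cdot)$, and it is competitive.

### C. The Critical Cost

For a deterministic path of short rates $\rho$, let
$$A_n(\rho)=\sum_{j=1}^n\prod_{i<j}(1+\rho_i)^{-1}.$$
For each $c$ there is a unique path of length $N$ and of the form
$$\sigma^c=(\ell,\ldots,\ell,s,u,\ldots,u),\qquad s\in[\ell,u],$$
with $A_N(\sigma^c)=a_N(c)$. To find it, raise the entries from $\ell$ to $u$ one at a time, beginning with the last. This lowers $A_N$ continuously and strictly from $a_N(\ell)$ to $a_N(u)$. Define
$$
\boxed{\,k^*=\max_{c\in[\ell,u]}\ \max_{1\le n<N}\ \frac{A_n(\sigma^c)}{a_n(c)}-1.\,}\tag{5}
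$$
The path $(\ell,u,\ldots,u)$ with $n=1$ shows that $k^*>0$.

## III. The Algorithm

For a mesh $h>0$ that divides $u-\ell$, let $\mathcal C_h=\{\ell,\ell+h,\ldots,u\}$. Let $\mathcal C_0=[\ell,u]$. Start from any $W\in\mathcal W$ and repeat the following steps.

Step 1 (borrowers): For each $c\in\mathcal C_h$, solve (3). Compute the largest profit $\Pi^W(x,c)$ among the rules optimal at $(x,c)$. This is a second backward recursion, in which ties in (3) are broken in the lender's favor.

Step 2 (lenders): Set
$$m^W(x)=\min\{c\in\mathcal C_h:\Pi^W(x,c)\ge0\},\qquad TW(x)=V_N^W(x,m^W(x)), \tag{6}$$
and replace $W$ by $TW$.

The set in (6) contains $u$. It is closed because it is a finite union, over pure rules, of closed sets. Also $TW\in\mathcal W$, since $C_N^W\ge L_N$. We will not need any continuity or monotonicity of $T$.

In the simulation-based version, the short rates are known and $P$ is replaced by the frequencies of simulated transitions from each state.

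## IV. Convergence Analysis

The first lemma reduces every market and every rule to one of the paths $\sigma^c$.

*Lemma 1:* If $L_N(x,c,\tau)=0$ and $n<N$, then $L_n(x,c,\tau)\le k^*$ and
$$C_n^W(x,c,\tau)\le k^*+C_N^W(x,c,\tau). \tag{7}$$
Equality in (7) requires $\tau=N$ almost surely.

*Proof:* Replace the short rate by $c$ from time $\tau$ onward, and let $d_j$ be the expectation of the resulting $j$-period discount factor. The added terms in the second form of (1) vanish. Hence, for every $n\le N$,
$$L_n(x,c,\tau)=\frac{d_1+\cdots+d_n}{a_n(c)}-1.$$
Moreover, $(1+u)^{-1}\le d_{j+1}/d_j\le(1+\ell)^{-1}$.

Let $d^*_j$ be the discount factors of $\sigma^c$. The ratio $d_j^*/d_j$ starts at one and is first nondecreasing, then nonincreasing. Thus $d_j^*-d_j$ is first nonnegative, then nonpositive. These differences sum to zero over $1\le j\le N$, so their partial sums are nonnegative. This proves $L_n\le k^*$. The remaining claims follow from (2), since $k+W>0$ and $b_j^n<b_j^N$ for $0<j<N$. ■

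*Lemma 2:* Let $m=m^W(x)$. There are a rule $\tau$ and a rate $c\in[m-h,m]$ such that
$$L_N(x,c,\tau)=0,\qquad C_N^W(x,m,\tau)\le TW(x)+Kh.$$
In particular, for $h=0$, the competitive equilibria are exactly the pairs $(m^W,W)$ with $TW=W$.

*Proof:* Let $\tau^+$ be optimal at $m$ with nonnegative profit. If $m=\ell$, its profit is zero by (1), and we are done.

Let $m>\ell$. For $h>0$, take $\tau^-$ optimal at $m-h$. Its profit there is negative, and its cost at $m$ is at most $TW(x)+Kh$. For $h=0$, take a pure rule $\tau^-$ that is optimal along a sequence of rates increasing to $m$. It is optimal at $m$, with nonpositive profit.

If $L_N(x,m,\tau^-)\le0$, mix $\tau^-$ and $\tau^+$ to obtain zero profit at $c=m$. Otherwise $h>0$, and $\tau^-$ has zero profit at some $c\in(m-h,m)$. The last assertion now follows from the definitions. ■

For the next two lemmas, suppose that $k>k^*$. Put $\eta=(k-k^*)/2$ and $\delta=\eta/(3K)$, and let $0\le h\le\delta$.

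*Lemma 3:* If $n<N$ and $c\le m^W(y)+\delta$, then $V_n^W(y,c)\le k+TW(y)-\eta$.

*Proof:* Take $(c',\tau)$ from Lemma 2 at $y$. By (7) and monotonicity in the rate,
$$V_n^W(y,c')\le k^*+C_N^W(y,c',\tau)\le k^*+TW(y)+Kh.$$
Now use $c\le c'+h+\delta$ and $K(2h+\delta)\le\eta$. ■

*Lemma 4:* The map $T^R$ is constant on $\mathcal W$, where
$$R=1+(s_0+3)\Big(1+\Big\lceil\frac{u-\ell}{\delta}\Big\rceil\Big),\qquad s_0=\Big\lceil\frac{\log(1+2B/\eta)}{\log(1+\ell)}\Big\rceil.$$

*Proof:* The sets $\mathcal W_t=T^t(\mathcal W)$ decrease with $t$. Call a level $\gamma$ *settled at time $t$* if, for all $W,W'\in\mathcal W_t$ and all $y$,
$$m^W(y)\le\gamma\quad\Longrightarrow\quad m^{W'}(y)=m^W(y)\ \text{ and }\ TW'(y)=TW(y).$$
The level $\ell-\delta$ is settled at time zero. We show that if $\gamma$ is settled at time $t$, then $\gamma+\delta$ is settled at time $t+s_0+3$.

The set $G=\{y:m^W(y)\le\gamma\}$ is the same for all $W\in\mathcal W_t$, and all members of $\mathcal W_{t+1}$ agree on $G$. Let $U_n(x,c)$ be the borrower's optimal cost when refinancing is allowed only in $G$, at these common values of $W$. For $s\ge t+1$, put
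$$e_s=\sup\{U_n(x,c)-V_n^W(x,c):W\in\mathcal W_s,\ n\le N,\ x\in S,\ c\le\gamma+\delta\}.$$
Then $0\le e_s\le2B$. For $W\in\mathcal W_s$, $y\notin G$, $n<N$ and $c\le\gamma+\delta$, Lemma 3 gives
$$k+TW(y)\ge U_n(y,c)-e_s+\eta. \tag{8}$$
So the option to refinance outside $G$ saves at most $(e_s-\eta)^+$ relative to $U_n$. Induction on $n$ in (3) yields
$$e_{s+1}\le\frac{(e_s-\eta)^+}{1+\ell}.$$
Consequently $e_{t+1+s_0}\le\eta$, and $e_s=0$ for $s\ge t+s_0+2$.

Let $W\in\mathcal W_{t+s_0+3}$ and $c\le\gamma+\delta$. Then $V_n^W=U_n$, and by (8) refinancing outside $G$ loses at least $\eta$. The optimal rules are therefore exactly those of the restricted problem. Hence $V_N^W(x,c)$ and $\Pi^W(x,c)$ do not depend on $W$, and $\gamma+\delta$ is settled.

The level $u$ is thus settled at time $R-1$, which says that $T$ is constant on $\mathcal W_{R-1}$. ■

At the critical cost the margin $\eta$ disappears, but we can still proceed one state at a time.

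*Lemma 5:* If $k=k^*$, there is exactly one competitive equilibrium.

*Proof:* Allow refinancing only in a set $G$. Suppose that each $y\in G$ has a rate $m(y)$ and an allowed rule $\tau_y$ with zero profit and cost $W(y)$. We claim that, at any rate $c$, deleting from $G$ the states with $m(y)\ge c$ changes neither the optimal cost nor the largest profit among optimal rules.

For such a state and $n<N$, Lemma 1 gives $C_n^W(y,c,\tau_y)\le k+W(y)$. If the inequality is strict, refinancing at $y$ is strictly suboptimal. If it is an equality, then $\tau_y=N$ and $H_n(y,c)=k+W(y)>0$. Holding to maturity is then as good as refinancing for the borrower, and better for the lender. This proves the claim.

For existence, start with $G=\emptyset$. Apply (6), with $h=0$, to the restricted problem at each state outside $G$. Add to $G$ a state $x$ with the smallest resulting rate. Record that rate $m(x)$, its cost $W(x)$, and a rule from Lemma 2, whose proof applies unchanged. By the claim, adding $x$ leaves optimal costs and largest profits unchanged at rates $c\le m(x)$. The recorded rates are therefore nondecreasing, and later additions leave the recorded rates and costs valid. When $G=S$, we have $m=m^W$ and $W=TW$.

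For uniqueness, suppose that two competitive equilibria differ. Let $\gamma$ be the smallest rate that either assigns to a state where they differ, and let $x$ be such a state. The equilibria have the same states with rate below $\gamma$, and the same data on those states. By the claim, they have the same optimal costs and largest profits at all $c\le\gamma$. By (6) they agree at $x$, a contradiction. ■

*Theorem 1:* If $k\ge k^*$, every market has exactly one competitive equilibrium. If $k>k^*$, the following also hold.

1. With $h=0$, the algorithm reaches this equilibrium from any start within $R$ rounds. The number $R$ does not depend on the market and is $O(\eta^{-1}\log\eta^{-1})$ as $k\downarrow k^*$.
2. For a rational market, an $\varepsilon$-equilibrium can be computed in time polynomial in the input length and $1/\varepsilon$. Its rates lie on a grid of mesh $O(\varepsilon)$, and no lower grid rate breaks even against an optimal rule.
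3. With $O(|S|(|S|+\log(1/\zeta))\varepsilon^{-2})$ simulated transitions and polynomial computation, the simulation-based version returns an $\varepsilon$-equilibrium with probability at least $1-\zeta$.

*Proof:* For $k>k^*$, the single point of $\mathcal W_R$ is fixed by $T$, and every fixed point lies in $\mathcal W_R$. Together with Lemmas 2 and 5, this proves the first assertion and part 1.

For part 2, take a mesh $h\le\min\{\delta,\varepsilon/K\}$ of this order and start at $W=0$. After $R$ rounds we have a fixed point, and the rules of Lemma 2 are $Kh$-fair at the quoted rates. Each round takes $O(N|S|^2/h)$ arithmetic operations. Since $N$ and $R$ are constants, all bit lengths remain polynomial.

For part 3, apply Hoeffding's inequality with a union bound over the rows of $P$ and the subsets of $S$. The stated sample size estimates every row within any prescribed constant multiple of $\varepsilon$ in total variation. The quantities $L_N$ and $C_N^W$ are expectations of uniformly bounded functions of $N$ transitions. We can therefore ensure that they, and hence $V_N^W$, change by at most $\varepsilon/4$. Apply part 2 to the empirical market with accuracy $\varepsilon/2$. ■

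## V. Analysis below the Critical Cost

Fix $0<k<k^*$. We first find a path on which a borrower is exactly indifferent about restarting a loan at its existing rate. We then link many copies of this path by rare transitions.

### A. A Reference Path

On a deterministic path $\rho$ started at position $i$, write $\bar H_j(i,c)$ and $\bar V_j(i,c)$ for $H_j$ and $V_j^0$. Let $c_i$ be the root of $\bar H_N(i,\cdot)$.

*Lemma 6:* There are an integer $1\le n<N$ and a path $\ell<\rho_0\le\cdots\le\rho_N=\rho_{N+1}=\cdots<u$ such that:

- (a) $\bar H_n(0,c_0)=k$, while $\bar H_j(i,c_0)<k$ for $1\le j<n$ and all $i$;
- (b) $\bar H_{N-j}(i+j,c_i)\le0$ for $0<j<N$ and all $i$;
- (c) $\bar V_j(i',c_i)\ne k$ whenever $1\le i\le N$, $j\ge1$ and $i'+j<N$.

*Proof:* The quantity $\max_{j<N}\bar H_j(0,c_0)$ is continuous in $(\rho_0,\ldots,\rho_{N-1})$. It is zero on the constant path $(\ell+u)/2$ and equals $k^*$ on a maximizer in (5). It therefore equals $k$ at an interior point of the segment joining these paths. This point is a nondecreasing path in $(\ell,u)$. Let $n$ be the least maximizing index. Starting later only raises the short rates, so (a) holds for any $\rho_N\ge\rho_{N-1}$.

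On a nondecreasing path, the terms in the second form of (1) are first nonnegative and then nonpositive. At rate $c_i$ they sum to zero. Their tail sums are thus nonpositive, which is (b).

Each function $\bar V_j(i',\cdot)$ in (c) is strictly increasing and does not involve $\rho_N$. Each $c_i$ with $i\ge1$ is strictly increasing in $\rho_N$. So (c) holds for all but finitely many $\rho_N\in(\rho_{N-1},u)$. ■

Fix this path and this $n$, and define the positive constants
$$\nu=N-n,\qquad \mu_j=\partial_c\bar H_j(0,c_0),\qquad \theta=\frac{\mu_n}{\mu_N},\qquad g=\lambda k\,b^N_\nu(c_0)\prod_{i<\nu}(1+\rho_i)^{-1}.$$

### B. Gates

A *gate* $x$ has input gates $y$, weights $w_{xy}>0$ of sum at most one, a threshold $t_x$ and an offset $o_x$. These numerical data will come from a fixed finite list. Let $p>0$ be small and rational. All constants in $O(\cdot)$, and the required smallness of $p$, are independent of the number of gates and of their wiring.

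Give each gate a *track* of states $(x,0),\ldots,(x,N)$, and identify $x$ with $(x,0)$. The chain moves along the track and is absorbed at its end. The one exception is that from $(x,\nu-1)$ it *jumps* to each input $y$ with probability $pw_{xy}$.

Choose rational short rates $r(x,i)=\rho_i+O(p)$ so that
$$H_N(x,c_0)=-pg\,t_x/\theta+O(p^2),\qquad H_n(x,c_0)=k-pg\,o_x+O(p^2). \tag{9}$$
This can be done separately for each track, because the first-order contribution of the jumps does not depend on the perturbations. First change $\rho_0$ by a multiple of $p$ to obtain the second equation. Then change $\rho_{N-1}$, which does not affect $H_n$, to obtain the first. Both derivatives involved are nonzero. Finally, round the rates within $p^2$.

*Lemma 7:* There is a constant $M\ge2g$ with the following property. Let $(c,\tau)$ be $p^3$-fair at $z=(x,i)$, given $W\in\mathcal W$. Then:

(i) $c=c_i+O(p)$ and $V_N^W(z,c)\le(M-1)p$.

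Suppose in addition that $W\le Mp$, and put $\varphi_y=W(y)/(pg)$.

(ii) If $i\ge1$, the optimal rule at $(z,c)$ is unique and does not depend on $c$ or $W$.

(iii) If $i=0$, define $q_y\in[0,1]$, $f$ and $\Gamma_y$ by
$$\Pr(\tau=\nu,\,X_\nu=y)=\lambda pw_{xy}q_y,\qquad f=\sum_yw_{xy}q_y,\qquad \Gamma_y=\theta f+t_x-o_y-\varphi_y.$$
Then
$$V_N^W(x,c)=pgf+O(p^2),\qquad c=c_0+\frac{pg}{\mu_N}\Big(f+\frac{t_x}\theta\Big)+O(p^2). \tag{10}$$
If $\Gamma_y$ exceeds a fixed positive constant, then $q_y=1-O(p)$. If it is below a fixed negative constant, then $q_y=O(p)$. An exactly optimal rule has $q_y=1$ and $q_y=0$ in these two cases, and it refinances only at an input at time $\nu$.

*Proof:* (i) Fairness gives $H_N(z,c)\ge V_N^W(z,c)\ge-2p^3$. Since $H_N(z,c_i)=O(p)$, we get $c\ge c_i-O(p)$. By Lemma 6(b), the partial sums in (1) at rate $c_i$ are nonnegative on the reference path. Hence $L_N(z,c_i,\tau)\ge-O(p)$, and fairness gives $c\le c_i+O(p)$.

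Until a jump occurs, Lemma 6(b) now bounds the cost of continuing by $O(p)$. Refinancing then loses at least $k/2$, so by the loss identity it has probability $O(p^3)$. A jump has probability $O(p)$. Thus $\Pr(\tau<N)=O(p)$, and (2) gives $V_N^W(z,c)=O(p)$ uniformly in $W\in\mathcal W$. This determines $M$.

(ii) Before a jump, continuing is strictly optimal. After a jump, the loan is at a state $(y,i')$ with $j$ payments left, where $i'+j<N$. By (3),
$$V_j^W((y,i'),c)-k-W(y,i')=\bar V_j(i',c_i)-k+O(p).$$
By Lemma 6(c), this has a fixed nonzero sign.

(iii) By Lemma 6(a), refinancing with fewer than $n$ payments left loses at least a positive constant at every state. Therefore $V_n^W(y,c)=H_n(y,c)=k+O(p)$. Combining this with the proof of (i), refinancing anywhere except at an input at time $\nu$ has probability $O(p^3)$. For an optimal rule it has probability zero. It follows that
$$
\begin{aligned}
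L_N(x,c,\tau)&=H_N(x,c)-E_x\big[D_\tau b_\tau^N H_{N-\tau}(X_\tau,c);\,\tau<N\big]=H_N(x,c)-pgf+O(p^2),\\
C_N^W(x,c,\tau)&=L_N(x,c,\tau)+pgf+O(p^2).
\end{aligned}
$$
At every gate, $H_j(\cdot,c)=H_j(\cdot,c_0)+\mu_j(c-c_0)+O(p^2)$. Fairness and (9) now give (10). They also show that the gain from refinancing at an input is
$$H_n(y,c)-k-W(y)=pg\,\Gamma_y+O(p^2). \tag{11}$$
If $|\Gamma_y|$ is bounded away from zero, a wrong decision at $y$ loses at least a constant times $p$. It therefore has probability $O(p^2)$, and probability zero under an optimal rule. Dividing by $\lambda pw_{xy}$ proves the claims about $q_y$. ■

In particular, every $p^3$-equilibrium satisfies $W\le Mp$, and $\varphi_x=f+O(p)$ at each gate $x$.

### C. Boolean Networks

A *network* is a finite set of nodes. Each node $v$ has a set $I(v)$ of one or two input nodes, possibly including $v$, and a threshold $t_v\in\{1/3,2/3\}$. A *Boolean solution* assigns bits $\beta_v$ so that $\beta_v=1$ exactly when all inputs of $v$ are zero.

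The term $\theta f$ in $\Gamma_y$ is a positive feedback: refinancing raises the rate, and a higher rate encourages refinancing. We suppress it in two layers of gates and use it for amplification in a third. Fix a rational $\omega\in(0,1]$ with $\theta\omega\le1/24$, and an integer $J\ge4\theta/\omega^2$. Represent each node by the gates in Table I.

| Gate | Inputs | Weight of each input | Threshold | Offset |
|---|---|---|---|---|
| detector $d_v$ | $x_{v'}$ for $v'\in I(v)$ | $\omega/\lvert I(v)\rvert$ | $t_v$ | $0$ |
| relay $y_{v,i}$, $1\le i\le J$ | $d_v$ | $\omega^2$ | $3\omega/4$ | $\theta i/J$ |
| output $x_v$ | $y_{v,1},\ldots,y_{v,J}$ | $1/J$ | $\omega^2/2$ | $0$ |

TABLE I. THE GATES OF A NODE $v$

*Lemma 8:* Let $W\le Mp$. The following hold up to $O(p)$ for $p^3$-fair pairs, and exactly for $0$-fair pairs.

1. At $d_v$, an input with $\varphi\le t_v-1/12$ has $q=1$, and an input with $\varphi\ge t_v+1/12$ has $q=0$.
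2. A relay has $f=0$ if $\varphi_{d_v}\ge7\omega/8$, and $f=\omega^2$ if $\varphi_{d_v}\le5\omega/8$.
3. The output has $f=1$ if all its relays have $\varphi\le\omega^2/8$, and $f=0$ if all have $\varphi\ge7\omega^2/8$.

*Proof:* We apply Lemma 7(iii). At a detector, $0\le\theta f\le1/24$, so the two cases give $\Gamma\ge1/12$ and $\Gamma\le-1/24$. At a relay, $0\le\theta f\le\omega/24$, so they give $\Gamma\le-\omega/12$ and $\Gamma\ge\omega/8$.

At the output,
$$\Gamma_i=\theta(f-i/J)+\omega^2/2-\varphi_{y_{v,i}}.$$
In the first case we use upward induction on $i$. If $q_1,\ldots,q_{i-1}$ are $1-O(p)$, then $f\ge(i-1)/J-O(p)$. Hence $\Gamma_i\ge\omega^2/8-O(p)$ and $q_i=1-O(p)$.

In the second case we use downward induction. If $q_{i+1},\ldots,q_J$ are $O(p)$, then $f\le i/J+O(p)$. Hence $\Gamma_i\le-3\omega^2/8+O(p)$ and $q_i=O(p)$. ■

From now on $p$ is a sufficiently small constant. The market has $(N+1)(J+2)$ states per node and can be written down in polynomial time.

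*Lemma 9:* The competitive equilibria of this market are in bijection with the Boolean solutions of the network.

*Proof:* Given a solution $\beta$, assign a target to each gate. The target of $d_v$ is $\omega$ times the fraction of inputs of $v$ that are zero. That of $y_{v,i}$ is $\omega^2(1-\beta_v)$, and that of $x_v$ is $\beta_v$. Let $\mathcal W_\beta$ consist of all $W\in[0,Mp]^S$ for which $\varphi$ is within $\omega^2/8$ of its target at every gate. These closed boxes are nonempty and pairwise disjoint.

Take $h=0$ and $W\in\mathcal W_\beta$. Lemma 2 supplies a $0$-fair pair $(m^W(z),\tau_z)$ at every state $z$. By Lemmas 7 and 8, $\tau_z$ is the same pure rule for all $W$ in the box. Its zero-profit rate is unique, so $m^W$ is also constant on the box. There,
$$TW(z)=E_z\big[D_{\tau_z}b^N_{\tau_z}(k+W(X_{\tau_z}))\big]$$
is a contraction with modulus at most $1/(1+\ell)$. By Lemma 7(i), (10) and Lemma 8, it maps the box into itself. Thus $\mathcal W_\beta$ contains exactly one competitive equilibrium.

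Conversely, take a competitive equilibrium, and suppose that $0<q_y<1$ at some gate $x$. The borrower is then indifferent at $y$. Consider the rule that refinances only at those inputs where the gain is strictly positive. It is optimal, and its profit is positive because $H_n(\cdot,m(x))>0$ at all inputs. It remains optimal and profitable at slightly lower rates, because $H_n$ is increasing in the rate and all other decisions are strict. This contradicts competitiveness, so every $q_y$ is zero or one.

Each $\varphi_{d_v}$ is therefore within $O(p)$ of $0$, $\omega/2$ or $\omega$. By parts 2 and 3 of Lemma 8, $\varphi_{x_v}=\beta_v+O(p)$ for a bit $\beta_v$, which equals one exactly in the last case. Part 1 then shows that $\beta$ is a solution and that $W\in\mathcal W_\beta$. ■

### D. Complexity

We use two published results. An instance of *Pure-Circuit* is a set of nodes, each of which is the output of exactly one constraint. The task is to assign values in $\{0,1,\bot\}$ that satisfy all constraints, which are of two kinds.

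- NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- PURIFY has one input and two outputs. At least one output is a bit, and both outputs equal the input if the input is a bit.

This problem is PPAD-complete [7, Theorem 2.1]. Second, consider self-maps of a rational box that are computable in polynomial time and have Lipschitz constants of polynomial bit length. Finding a point that such a map moves by at most a given $\varepsilon$ is in PPAD [11, Proposition 2.2].

*Theorem 2:* Fix $N\ge2$, $0<\ell<u$, $\lambda\in(0,1]$ and $0<k<k^*$, all rational for the complexity assertions.

1. Some markets have no competitive equilibrium, and some have $2^{\Omega(|S|)}$ of them. Deciding whether a market has one is NP-hard.
2. Every market has an equilibrium. There is a constant $\varepsilon_0>0$, depending only on the fixed parameters, for which finding an $\varepsilon_0$-equilibrium is PPAD-complete. Finding its rates $m$ alone is already PPAD-hard.

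*Proof:* For part 1 we use Lemma 9. A node whose only input is itself has no Boolean solution. Two nodes that are each other's only input have two solutions, so disjoint pairs give exponentially many.

Given a Boolean circuit of NOR gates, represent each variable by such a pair and each circuit gate by a node. Add a node whose inputs are itself and the output of the circuit. Its equation can be satisfied exactly when that output is one. The market thus has a competitive equilibrium exactly when the circuit is satisfiable.

For hardness in part 2, turn a Pure-Circuit instance into a network. The output of a NOR constraint keeps its two inputs. For a PURIFY constraint with input $v$ and outputs $v',v''$, add nodes $v_1,v_2$ with sole input $v$ and thresholds $1/3$ and $2/3$. Set $I(v')=\{v_1\}$ and $I(v'')=\{v_2\}$. All other thresholds are $1/3$.

Let $\varepsilon_0=p^3$. In any $\varepsilon_0$-equilibrium, (10) expresses $\varphi_{x_v}$, up to $O(p)$, as a fixed affine function of $m(x_v)$. We may take its coefficients to be rational. Assign $0$ to $v$ if this function is at most $1/10$, assign $1$ if it is at least $9/10$, and assign $\bot$ otherwise.

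By Lemma 8, a node receives $1$ if all its inputs receive $0$, and it receives $0$ if some input receives $1$. This verifies NOR, and also PURIFY when its input is a bit. For an arbitrary input, Lemma 8 gives $v_1$ the value $0$ if $\varphi_{x_v}\ge1/2$, and gives $v_2$ the value $1$ otherwise. So one of $v',v''$ is always a bit, and the assignment solves the instance.

For membership and existence, take $\varepsilon'>0$. Given $(m,W)$, let $\tau_x$ refinance at an opportunity in state $y$, with $j$ payments left, with probability
$$\big[(V_j^W(y,m(x))-k-W(y))/\varepsilon'\big]_{[0,1]}.$$
Here the subscript denotes projection onto the interval. By the loss identity, this rule is within $N\varepsilon'$ of optimal. Consider the map
$$m(x)\mapsto\big[m(x)-L_N(x,m(x),\tau_x)\big]_{[\ell,u]},\qquad W(x)\mapsto\big[V_N^W(x,m(x))\big]_{[0,B]}.$$
It is computable in polynomial time and is $O(1/\varepsilon')$-Lipschitz in the maximum norm.

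Suppose that it moves $(m,W)$ by at most $\varepsilon'$. If the first projection is inactive at $x$, then $|L_N|\le\varepsilon'$. If it is active at $\ell$, then $L_N>0$ and $m(x)\le\ell+\varepsilon'$, so (1) gives $L_N\le N\varepsilon'$. The endpoint $u$ is symmetric. In all cases $-2N\varepsilon'\le V_N^W(x,m(x))\le B$, and $(m,W)$ is a $(2N+1)\varepsilon'$-equilibrium. This proves membership in PPAD. Brouwer's theorem and compactness, as $\varepsilon'\to0$, give an exact equilibrium. ■

## VI. Application to the Contract of [1]

The experiments in [1] use $N=60$, a cost of two percent, and base rates between $0.04$ and $0.12$. The corresponding fixed-rate contract lies below the threshold under both natural readings of these rates.

Suppose first that they are rates per period. The path $(\ell,u,\ldots,u)$ has $A_{60}<8.98<a_{60}(0.11)$, so its rate $c$ exceeds $0.11$. Taking $n=1$ in (5) gives $k^*>1.11/1.04-1>0.06$.

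Suppose instead that they are annual rates with monthly payments, so that $\ell=1/300$ and $u=1/100$. The path with 18 low rates followed by 42 high rates has $A_{60}<49.62<a_{60}(0.0064)$, so $c>0.0064$. It also has $A_{24}>22.90$, while $a_{24}(0.0064)<22.19$. Hence $k^*>0.03$.

For these parameters, optimal refinancing against given rates is an ordinary discounted MDP, whereas approximating equilibrium rates is PPAD-complete. This is a worst-case statement over chains with rates in the given range. It does not say that the particular random walk simulated in [1] is hard.

The threshold has a simple limit as $N\to\infty$ with $Nu\to0$. In this regime the weights in the second form of (1) are $(1-j/n)^+(1+O(Nu))$. If $\sigma^c$ is low for a fraction $s$ of the term, then $(c-\ell)/(u-\ell)=(1-s)^2+o(1)$. Putting $n=yN$ and passing to Riemann integrals gives
$$\frac{k^*}{N(u-\ell)}\longrightarrow\max_{0\le s\le1,\ 0<y\le1}\Big[\frac{y(1-s)^2}2-\frac{((y-s)^+)^2}{2y}\Big]=\frac32-\sqrt2.$$
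The maximum is attained at $s=1-1/\sqrt2$ and $y=\sqrt2-1$.

## VII. Conclusions

For fixed-rate, level-payment mortgages with a positive refinancing cost, one explicit number decides whether every finite Markov market has a unique stationary competitive equilibrium. Strictly above it, approximate equilibria can be learned efficiently from simulated transitions. Strictly below it, they are PPAD-hard to find even when the transition probabilities are known.

The constant $\varepsilon_0$ is very small and the hard markets are specially constructed, so the complexity at coarse accuracy, or for one-factor rate models, remains open. We have not bounded the running time at $k=k^*$. Nor have we treated heterogeneous borrowers or the partly variable-rate contracts of [1].

## References

[1] V. L. R. Chinthalapati and S. Bhatnagar. A simultaneous deterministic perturbation actor-critic algorithm with an application to optimal mortgage refinancing. In *Proc. IEEE Conference on Decision and Control*, 2006.

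[2] S. R. Pliska. Mortgage valuation and optimal refinancing. In *Stochastic Finance*. Springer, 2006.

[3] F. A. Longstaff. Optimal recursive refinancing and the valuation of mortgage-backed securities. NBER Working Paper 10422, 2004.

[4] Y. Goncharov. On the existence of the endogenous mortgage rate process. *Mathematical Finance*, 22, 2012.

[5] Z. Cheng and S. Robertson. Endogenous current coupons. *Finance and Stochastics*, 21, 2017. arXiv:1510.02010.

[6] D. Berger, K. Milbradt, F. Tourre and J. Vavra. Refinancing frictions, mortgage pricing and redistribution. NBER Working Paper 32022, 2024.

[7] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In *Proc. FOCS*, 2022. arXiv:2209.15149.

[8] M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology*, 83(6):1420–1443, 1978.

[9] S. Schuldenzucker, S. Seuken and S. Battiston. Finding clearing payments in financial networks with credit default swaps is PPAD-complete. In *Proc. ITCS*, 2017.

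[10] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[11] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6):2531–2597, 2010.
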